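# False Discovery Rate Control for the Equality of Means Using Outlier Decoys

Claude

*Autonomous unpublished manuscript*

*Abstract:* Decoy permutations control the false discovery rate (FDR) when the samples under each null hypothesis are exchangeable. He et al. (2018) asked what happens when only the two means are equal. For randomized experiments with unrestricted outcomes, every valid test of this hypothesis has power at most twice its level, because one unobserved outcome can cancel any effect. We show that FDR control across independently randomized experiments is nevertheless possible. An outcome that stays hidden in one assignment is exposed in another, so experiments that are significant apart from one outlier can serve as decoys. The resulting procedure controls the FDR in finite samples for arbitrary outcomes and group sizes. It also gives a bounded confidence interval for each discovery, with control of the false coverage rate. For equal groups and outcomes with bounded moments, it asymptotically recovers the discoveries of the Benjamini–Hochberg procedure at any smaller level. Lower bounds show that independent randomization, the decoy count and a minimum number of discoveries are all needed.

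## 1. Introduction

### 1.1 Traditional approaches to FDR control for means

Large collections of two-group experiments, such as online A/B tests, are commonly analysed by controlling the FDR (Benjamini and Hochberg, 1995). The quantity of interest in each experiment is usually a difference of means. The available guarantees are of three kinds.

The first kind replaces equality of means by a stronger hypothesis. The target-decoy procedure of He et al. (2018) lets each observed score compete with scores of permuted samples. Its guarantee is exact, but it requires cases and controls to be exchangeable. Its authors left the "equality of means" hypothesis as an open problem.

The second kind is asymptotic. Under moment conditions, the Benjamini–Hochberg (BH) procedure with $m$ $t$-tests of sample size $n$ is valid for $\log m=o(n^{1/3})$, or for $\log m=o(n^{1/2})$ after bootstrap calibration (Liu and Shao, 2014; Chang, Shao and Zhou, 2016). The third kind assumes known bounds on the outcomes.

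Such restrictions appear unavoidable. Bahadur and Savage (1956) showed that a mean cannot be tested without control of the tails, and randomized experiments have the same difficulty. A treatment that helped every treated unit might have been disastrous for one unit that happened to be a control. As a result, BH applied to any valid $p$-values rejects something with probability at most twice its level, however large the effects are (Theorem 5).

### 1.2 Our approach to FDR control

We show that this obstruction disappears when experiments are analysed together. If a null experiment looks significant because an extreme outcome is hidden, then a comparably likely assignment would have exposed that outcome. The experiment would then have looked significant except for one outlier. We label experiments of this second kind as decoys, and their number accounts for the false discoveries caused by hidden outcomes. The remaining false discoveries obey an explicit Gaussian bound.

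We prove three results.

1. The procedure controls the FDR, the rate of sign errors and the false coverage rate of its intervals. This holds for every number of experiments, all sample sizes and all real outcomes (Theorem 3).
2. For equal groups and outcomes with a bounded $q$th moment, it asymptotically loses nothing against BH with normal $p$-values at any smaller level, provided BH makes a growing number of discoveries (Theorem 4).
3. No procedure can do without independent randomization, ignore the decoys, or succeed with much fewer signals than ours needs (Theorem 5).

Section 2 presents the procedure and the control theorem. Sections 3 and 4 treat power and lower bounds. Section 5 discusses related works and Section 6 concludes. All proofs are in the Supplementary Materials that follow.

## 2. The outlier-decoy approach

### 2.1 Problem formulation

Consider $m$ experiments. We omit the index $j$ when discussing one of them. An experiment has $n$ units, and unit $u$ has two fixed real potential outcomes: $y_u(1)$ is observed if it is a case, and $y_u(0)$ if it is a control. We call these $2n$ numbers the *table* of the experiment. The difference of means and the null hypothesis are those of Neyman (1923):
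$$
\tau=\frac1n\sum_{u=1}^n\{y_u(1)-y_u(0)\},\qquad H_0:\tau=0 .
$$

Each experiment is either pair-matched, with one random case in each pair, or completely randomized with $n_1$ cases and $n_0$ controls. After renaming the groups if necessary, $1\le n_1\le n_0$. Sizes may differ between experiments.

**Our only assumption is that the $m$ assignments are drawn independently from these designs.** The tables are arbitrary. If they are random, we condition on them, so they may depend on one another in any way.

The exchangeable hypothesis is a special case of $H_0$. Given their unordered values, exchangeable samples are distributed as a completely randomized experiment with $y_u(1)=y_u(0)$ for all $u$.

We arrange each experiment into $N=n_1$ blocks with one case each. In a pair-matched experiment the blocks are the pairs. Otherwise, distribute the controls among the cases as evenly as possible, choosing uniformly among all such distributions, independently for each experiment.

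All configurations of blocks and cases are then equally likely. Hence, given the blocks, the case in each block is uniform, independently across blocks. Until Section 3, probabilities are conditional on the blocks.

If block $i$ has $b_i$ units, put
$$
Z_i=\frac{Nb_i}{n}\,\big(\text{outcome of its case}-\text{mean outcome of its controls}\big).
$$
The $Z_i$ are independent, $Z_i$ is uniform over $b_i$ numbers, and $\sum_i\mathbb EZ_i=N\tau$. For equal groups they are the pair differences. Every $b_i$ is at most $w+1$, where
$$
w=\max_j\lceil n_{j0}/n_{j1}\rceil .
$$

Write $U=\sum_iZ_i$ and $V=(\sum_iZ_i^2)^{1/2}$. Let $U_{(i)}$ and $V_{(i)}$ be the same quantities without $Z_i$, and set $0/0=0$. The Cauchy–Schwarz inequality gives
$$
\frac{|U|}{V}\le \Big(1+\frac{U_{(i)}^2}{V_{(i)}^2}\Big)^{1/2}\qquad\text{whatever the value of }Z_i. \tag{2.1}
$$
Let $\phi$ be the standard normal density and $\bar\Phi$ its upper tail.

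### 2.2 The procedure for equal groups

Suppose $n_1=n_0$ in every experiment, so that $w=1$. Fix $\rho\in(0,1]$, and split the control level $\alpha\in(0,1)$ as $\alpha=\alpha_1+\alpha_2$ with both parts positive.

*Algorithm 1: the outlier-decoy procedure for equal groups*

1. For each experiment, compute $Z_1,\dots,Z_N$. Let $i^*$ be the first index maximizing $|Z_i|$.

2. Assign a label $L$ and a score $S$.
   - If $|Z_{i^*}|\le\rho V_{(i^*)}$, set $L=\mathsf T$ (target) and $S=|U|/V$.
   - Otherwise, set $L=\mathsf D$ (decoy) and $S=(1+U_{(i^*)}^2/V_{(i^*)}^2)^{1/2}$.

3. For each integer $k$ with $1/\alpha_1<k\le m$, define the cutoff
$$
x_k=17\rho+z_k\sqrt{1+2\rho^2\log m},\qquad z_k=\bar\Phi^{-1}\Big(\frac{\alpha_1k-1}{2m}\Big).
$$

4. Let $R_k$ and $D_k$ be the numbers of targets and decoys with score at least $x_k$. Put
$$
K=\max\{k:\ R_k\ge k\ \text{ and }\ w(D_k+1)\le\alpha_2R_k\}. \tag{2.2}
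$$
If there is no such $k$, reject nothing. Otherwise reject the set $\mathcal R$ of targets with $S_j\ge x_K$. For each $j\in\mathcal R$, report the open interval
$$
I_j=\Big(\frac{U_j-x_KV_j}{N_j},\ \frac{U_j+x_KV_j}{N_j}\Big).
$$

The first condition in (2.2) is a BH condition and the second is a target-decoy condition. By (2.1), a decoy's score bounds every score it could have had with its outlier replaced. The cutoffs $x_k$ are positive and decreasing in $k$.

**Example 1.** In each experiment, take $N$ pairs. Let $y_u(0)=0$ for all units, and $y_u(1)=1$ for all units except one, which has $y_u(1)=1-2N$. Then $\tau=0$ in every experiment.

With probability $1/2$ the exceptional unit is a control, all $Z_i$ equal 1, and $|U|/V=\sqrt N$. A random sign flip matches this value with probability $2^{1-N}$. In the other case, the observed statistic and all its sign-flipped versions are below $3/2$. Thus, as $m,N\to\infty$, the FDR tends to one both for BH with normal $p$-values and for the pair-matched procedure of He et al. with one decoy.

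In Algorithm 1, each experiment that exposes the exceptional unit becomes a decoy with score $\sqrt N$. These decoys balance the false targets.

### 2.3 The procedure for unequal groups

For general group sizes the block differences need not be symmetric about their means, and we use different cutoffs.

*Algorithm 2: the outlier-decoy procedure for arbitrary groups (Steps 1, 2 and 4 are as in Algorithm 1)*

3. For each integer $k$ with $1/\alpha_1<k\le m$, define
$$
x_k=z_k\big(1+\rho\sqrt{2\log m}\big)+\frac{\rho z_k^2}{6},\qquad z_k=\Big(2\log\frac{2m}{\alpha_1k-1}\Big)^{1/2}.
$$

### 2.4 Control theorem

For one experiment, let $M$ be the largest value that $\max_i|Z_i|$ takes over all assignments within the blocks. This number is unknown and appears only in the analysis. The first theorem handles the event that $M$ is large compared with the observed data.

**Theorem 1.** *For every table and every $x>0$,*
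$$
\Pr(L=\mathsf T,\ S\ge x,\ \rho V<M)\le w\,\Pr(L=\mathsf D,\ S\ge x).
$$

The second theorem handles the complementary event.

**Theorem 2.** *In either algorithm, for every table with $M>0$ and every integer $k$ with $1/\alpha_1<k\le m$,*
$$
\Pr\big(|U-N\tau|\ge x_kV,\ \rho V\ge M\big)\le \frac{\alpha_1k}{m}.
$$

Together they give our main result.

**Theorem 3.** *For every $m$, all group sizes, every $\rho\in(0,1]$ and all tables, Algorithm 2 satisfies*
$$
\mathbb E\left(\frac{\#\{j\in\mathcal R:\tau_j\notin I_j\}}{|\mathcal R|\vee1}\right)\le\alpha. \tag{2.3}
$$
*For equal groups, so does Algorithm 1. In particular, the FDR for the hypotheses $\tau_j=0$ is at most $\alpha$, even if a rejection with $\operatorname{sign}(U_j)\ne\operatorname{sign}(\tau_j)$ is also counted as false.*

The left side of (2.3) is the false coverage rate of Benjamini and Yekutieli (2005).

The proof uses the design only for experiments whose errors are counted. The FDR bound therefore also holds when the non-null experiments have arbitrary independent data, as in the model of He et al. (2018).

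## 3. Power

The benchmark is BH at level $\alpha'$ applied to the normal $p$-values $2\bar\Phi(|U_j|/V_j)$. Let $\mathcal B$ be its rejection set, and let
$$
\xi=\bar\Phi^{-1}\{\alpha'|\mathcal B|/(2m)\}
$$
be its cutoff. The corresponding intervals of Benjamini and Yekutieli (2005) have half-width $\xi V_j/N_j$.

For the comparison we let the tables be random. Suppose each experiment has $N$ pairs, the experiments are independent, and the differences $Z_{j1},\dots,Z_{jN}$ within experiment $j$ are independent and identically distributed. This holds when units are sampled independently from a population. Assume, for constants $q>2$ and $C_0$, that
$$
0<\mathbb EZ_{j1}^2<\infty,\qquad \mathbb E|Z_{j1}|^q\le C_0(\mathbb EZ_{j1}^2)^{q/2}\quad\text{for all }j. \tag{3.1}
$$
The means, scales and shapes may vary with $j$ and $N$, and the number of signals is unrestricted.

**Theorem 4.** *Fix $\alpha_1,\alpha_2$ and $0<\alpha'<\alpha_1$. Let $N\to\infty$, assume (3.1), and suppose that*
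$$
\rho\log m\to0,\qquad \rho N^{1/2-1/q}\to\infty .
$$
*Let $\kappa_N\to\infty$ and $\eta>0$. With probability tending to one, either $|\mathcal B|<\kappa_N$, or Algorithm 1 satisfies*
$$
x_K\le\xi\qquad\text{and}\qquad|\mathcal B\setminus\mathcal R|\le\eta|\mathcal B| .
$$

Since $\alpha_2$ can be small, $\alpha'$ can be any level below $\alpha$. The procedure thus recovers almost all BH discoveries at that level, with intervals that are no wider. Condition (3.1) is used for power only. If it fails, Theorem 3 still applies.

A suitable $\rho$ exists whenever $\log m=o(N^{1/2-1/q})$. For $q\ge6$ this includes the range $\log m=o(N^{1/3})$ in which normal calibration has been justified. The choice $\rho=1/(\log m\log N)$ needs no knowledge of $q$ and loses only a factor $\log N$ in the range.

The constants are suited to large experiments. With $N=10^6$, $m=10^4$ and $\rho=0.01$, a decoy needs a pair difference of about ten root-mean-squares, and $x_k\approx0.17+1.001z_k$.

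## 4. Limits of FDR control for means

In this section all experiments have the same group sizes $n_1\le n_0$. A test, interval or procedure is called *valid* if its guarantee holds for all tables.

**Theorem 5.**

*(a) For every table, a valid $p$-value for $\tau=0$ satisfies $\Pr(p\le u)\le2u$. Hence BH at level $\alpha$, applied to valid $p$-values computed separately for each experiment, rejects something with probability at most $2\alpha$. A valid confidence interval of level $1-u$ is bounded with probability at most $2u$.*

*(b) Put $g=\lfloor n_0/n_1\rfloor$. If $s$ experiments are non-null, any valid level-$\alpha$ FDR procedure rejects something with probability at most $\alpha+e\alpha\lceil s/g\rceil$.*

*(c) If all experiments share one assignment, any procedure that is valid for that design rejects something with probability at most $2\alpha$, whatever the tables.*

*(d) Let $n_1=n_0$ and $0<\lambda\le1$. Independently for each experiment, take with probability $\lambda$ the table of Example 1, with the exceptional unit chosen uniformly. Otherwise take $y_u(1)\equiv1$ and $y_u(0)\equiv0$. Any valid level-$\alpha$ FDR procedure rejects something with probability at most $\alpha/f$, where $f=\lambda/(2-\lambda)$.*

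Part (a) shows that Theorems 3 and 4 cannot be obtained by applying BH to better $p$-values. Part (b) shows that order $w/\alpha$ signals are necessary. This is the order of the minimum $w/\alpha_2$ imposed by the $+1$ in (2.2), when $\alpha_2$ is a fixed fraction of $\alpha$. Part (c) shows that independence of the assignments cannot simply be dropped.

In part (d), if $\rho\sqrt{N-1}\ge1$, then $f$ is the limiting ratio of decoys to targets in Algorithm 1 as $m\to\infty$. The decoy count therefore measures errors that no procedure can avoid.

## 5. Related works

The problem and the competition framework come from He et al. (2018). The second condition in (2.2) is their rule with the $+1$ correction, which is also the knockoff+ rule of Barber and Candès (2015). The new ingredients are the decoys, which expose an outcome that the target could have hidden, and Theorem 1. The reasoning resembles that of Good (1953), who estimated the mass of unseen species from those seen once.

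Barber and Samworth (2025) pool permutation statistics across A/B tests, and Ignatiadis and Roquain (2026) learn scores under group invariance. Both obtain finite-sample FDR bounds under hypotheses of distributional invariance.

For equality of means, studentized permutation tests are asymptotically valid under moment conditions (Chung and Romano, 2013; Wu and Ding, 2021). Finite-sample inference for means uses restrictions such as binary outcomes (Zhang, 2026), known bounds (Ming et al., 2026) or nonnegativity (Zhu and Duchi, 2026). Caughey et al. (2023) avoid such restrictions by studying quantiles of the individual effects instead of their mean. Theorem 5(a) is the familiar finite-population form of the Bahadur–Savage argument, and we claim no novelty for it.

One partial route follows from known tools. With equal groups, exchanging cases and controls sends $U-N\tau$ to its negative. The sign-based filter of Barber and Candès (2015), applied to raw differences of means, is therefore valid against positive alternatives. That filter counts true negative effects as decoys, depends on the scales of the experiments and gives no intervals. Its symmetry is lost after studentization or with unequal groups, as Example 1 illustrates for studentization.

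Our proof of Theorem 3 combines the leave-one-out argument for BH (Ferreira and Zwinderman, 2006) with that of Barber, Candès and Samworth (2020) for knockoffs. The induction in Lemma 1 is the method of Bobkov, Götze and Houdré (2001), used here with a shift in place of a multiplicative constant.

## 6. Conclusion

A single randomized experiment with unrestricted outcomes gives almost no valid evidence about its difference of means. We have shown that many independently randomized experiments support discoveries and bounded intervals with finite-sample error control. For equal groups and regular outcomes, this protection has no asymptotic cost in power.

The result concerns the mean effect over the units in each experiment. For means of infinite populations, an outcome too rare to appear in any experiment can still cancel every effect, so some tail assumption remains necessary. By Theorem 5(c), assumptions are also needed for many outcomes measured under one assignment.

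Theorem 4 is proved for equal groups only. For unequal groups, sharper cutoffs than those of Algorithm 2 would be needed for the same conclusion. We have not optimized the constant 17, and reducing it would help in smaller experiments.

## Supplementary Materials

We use three standard facts. Let $\varepsilon_i$ be independent uniform signs, and let $\sum_ia_i^2=1$.

- Hoeffding's inequality gives $\Pr(\sum_i\varepsilon_ia_i\ge z)\le e^{-z^2/2}$ for $z\ge0$.
- The Berry–Esseen theorem gives $\Pr(\sum_i\varepsilon_ia_i\ge z)\le\bar\Phi(z)+0.56\sum_i|a_i|^3$ (Shevtsova, 2010).
- The bound $\phi(z)/\bar\Phi(z)\le1+z$ for $z\ge0$ gives
$$
\bar\Phi(a)\le\bar\Phi(b)\,e^{(b-a)(1+b)},\qquad 0\le a\le b. \tag{S.1}
$$

### S1. Proof of Theorem 1

If $M=0$, the event on the left is empty. Otherwise choose a block $i$ in which $|Z_i|$ can equal $M$. Then $p=\Pr(|Z_i|=M)\ge1/(w+1)$. Define
$$
A=\Big\{\max_{l\ne i}|Z_l|<M,\quad \rho V_{(i)}<M,\quad (1+U_{(i)}^2/V_{(i)}^2)^{1/2}\ge x\Big\}.
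$$
This event is independent of $Z_i$.

Suppose $L=\mathsf T$, $S\ge x$ and $\rho V<M$. The target label gives $|Z_l|\le\rho V<M$ for every $l$. Also $V_{(i)}\le V$, and (2.1) gives the last condition in $A$. Thus $A\cap\{|Z_i|<M\}$ occurs, and the left side of the theorem is at most $(1-p)\Pr(A)$.

On $A\cap\{|Z_i|=M\}$, the index $i$ is the unique maximizer and $|Z_i|>\rho V_{(i)}$. The label is then $\mathsf D$ and the score is at least $x$. Hence $\Pr(L=\mathsf D,S\ge x)\ge p\Pr(A)$. The result follows from $(1-p)/p\le w$. ∎

### S2. Proof of Theorem 2

**Lemma 1.** *Let $M>0$, $|d_i|\le M$ and $\sigma^2=\sum_id_i^2$. For all $z\ge0$,*
$$
\Pr\Big(\sum_i\varepsilon_id_i\ge z\sigma+17M\Big)\le\bar\Phi(z).
$$

*Proof.* We use induction on the number of nonzero $d_i$. If there are none, the probability is zero. Otherwise rescale so that $\sigma=1$, and put $\delta=17M$.

*Case $z\le\sqrt3$ and $\delta\ge1.2$.* Hoeffding's inequality bounds the probability by $e^{-(z+1.2)^2/2}$. At $z=0$ this is below $1/2$. Its logarithm decreases at rate $z+1.2$, whereas $\log\bar\Phi$ decreases at rate at most $z+1$. The bound is therefore at most $\bar\Phi(z)$.

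*Case $z\le\sqrt3$ and $\delta<1.2$.* The Berry–Esseen theorem bounds the probability by $\bar\Phi(z+\delta)+0.56M$. The difference $\bar\Phi(z)-\bar\Phi(z+\delta)$ is decreasing in $z\ge0$ and concave in $\delta\ge0$. Since $\bar\Phi(\sqrt3)>0.0416$ and $\bar\Phi(\sqrt3+1.2)<0.0017$, it is at least
$$
\frac{\delta}{1.2}\{\bar\Phi(\sqrt3)-\bar\Phi(\sqrt3+1.2)\}\ge0.033\,\delta\ge0.56M .
$$

*Case $z>\sqrt3$.* Let $a=|d_i|>0$ for some $i$. If $a=1$, the probability is zero. Otherwise condition on $\varepsilon_i$ and apply the induction hypothesis with the same $M$. As $z-a>0$, the probability is at most $F(a)/2$, where
$$
F(a)=\bar\Phi\Big(\frac{z-a}{\sqrt{1-a^2}}\Big)+\bar\Phi\Big(\frac{z+a}{\sqrt{1-a^2}}\Big).
$$
Put $v=az$. Differentiation shows that $F'(a)$ has the sign of
$$
(1-v)\,e^{2v/(1-a^2)}-(1+v).
$$
This is negative if $v\ge1$. If $v<1$, then $a^2\le v^2/3$ and
$$
\frac{2v}{1-a^2}\le2\sum_{l\ge0}\frac{v^{2l+1}}{3^l}\le2\sum_{l\ge0}\frac{v^{2l+1}}{2l+1}=\log\frac{1+v}{1-v}.
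$$
Thus $F'\le0$ on $[0,1)$, and $F(a)\le F(0)=2\bar\Phi(z)$. ∎

*Algorithm 1.* Each $Z_i$ takes two equally likely values. Write $Z_i=\mu_i+\varepsilon_id_i$, where $|d_i|\le M$ and $\sum_i\mu_i=N\tau$. With $\sigma^2=\sum_id_i^2$ and $\|\mu\|^2=\sum_i\mu_i^2$,
$$
\sigma^2-V^2=-\|\mu\|^2-2\sum_i\varepsilon_i\mu_id_i .
$$
By Hoeffding's inequality, outside an event of probability at most $1/m$,
$$
\sigma^2-V^2\le-\|\mu\|^2+2M\|\mu\|\sqrt{2\log m}\le2M^2\log m .
$$
If also $\rho V\ge M$, then $\sigma\le V\sqrt{1+2\rho^2\log m}$, and so $x_kV\ge17M+z_k\sigma$. Since $U-N\tau=\sum_i\varepsilon_id_i$, Lemma 1 applied to both tails bounds the required probability by
$$
1/m+2\bar\Phi(z_k)=\alpha_1k/m .
$$

*Algorithm 2.* Put $v=\sum_i\mathbb EZ_i^2>0$. Bernstein's inequality for independent variables with $|Z_i|\le M$ (Boucheron, Lugosi and Massart, 2013, Theorem 2.10) gives
$$
\Pr\big(|U-N\tau|\ge z\sqrt v+Mz^2/6\big)\le2e^{-z^2/2},\qquad z>0.
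$$
The inequality $e^{-a}\le1-a+a^2/2$ for $a\ge0$ gives $\mathbb Ee^{-\theta V^2}\le\exp(-\theta v+\theta^2M^2v/2)$ for $\theta\ge0$. By Chernoff's bound, outside an event of probability at most $1/m$,
$$
v\le V^2+M\sqrt{2v\log m},\qquad\text{and hence}\qquad \sqrt v\le V+M\sqrt{2\log m}.
$$
If also $\rho V\ge M$, then $x_kV\ge z_k\sqrt v+Mz_k^2/6$. The required probability is at most $1/m+2e^{-z_k^2/2}=\alpha_1k/m$. ∎

### S3. Proof of Theorem 3

Let $E_{jk}$ be the event that $L_j=\mathsf T$, $S_j\ge x_k$ and $|U_j-N_j\tau_j|\ge x_kV_j$. It is empty if $M_j=0$. Otherwise, splitting according to whether $\rho V_j\ge M_j$ and applying Theorems 1 and 2 gives
$$
\Pr(E_{jk})\le\frac{\alpha_1k}{m}+w\Pr(L_j=\mathsf D,\ S_j\ge x_k). \tag{S.2}
$$

Define $R^j_k$, $D^j_k$ and $K_j$ as in Step 4, after replacing experiment $j$ by a target with infinite score. These quantities are independent of experiment $j$. Below, a term is zero if its $K_j$ does not exist.

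If $j\in\mathcal R$, the replacement changes no count with $k\ge K$. Therefore $K_j=K$ and $R^j_{K_j}=|\mathcal R|$. The proportion in (2.3) is thus at most
$$
\sum_j\frac{\mathbf 1(E_{jK_j})}{R^j_{K_j}} .
$$
In the $j$th term, condition on the other experiments and apply (S.2). By (2.2),
$$
R^j_{K_j}\ge K_j\qquad\text{and}\qquad \frac{w}{R^j_{K_j}}\le\frac{\alpha_2}{D^j_{K_j}+1}.
$$
Hence the left side of (2.3) is at most
$$
\alpha_1+\alpha_2\,\mathbb E\sum_{j\in\mathcal J}\frac1{D^j_{K_j}+1},\qquad \mathcal J=\{j:\ L_j=\mathsf D,\ S_j\ge x_{K_j}\}. \tag{S.3}
$$

Take $j,l\in\mathcal J$ with $K_j\le K_l$, and put $k=K_l$. Both are decoys with score at least $x_k$, so
$$
(R^j_k,D^j_k)=(R_k+1,D_k-1)=(R^l_k,D^l_k).
$$
Thus $k$ also satisfies the conditions defining $K_j$, which forces $K_j=K_l$. All members of $\mathcal J$ therefore share one index $k^*$, and each has $D^j_{k^*}+1=D_{k^*}\ge|\mathcal J|$. The sum in (S.3) is at most one, which proves (2.3).

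Finally, $|U_j|\ge x_KV_j>0$ for $j\in\mathcal R$. The open interval $I_j$ contains only numbers with the sign of $U_j$. A false rejection or a sign error therefore implies $\tau_j\notin I_j$. ∎

### S4. Proof of Theorem 4

Put $t_j=|U_j|/V_j$, and define
$$
A(x)=\#\{j:t_j\ge x\},\qquad \Lambda(x)=\mathbb EA(x),\qquad D(x)=\#\{j:L_j=\mathsf D,\ S_j\ge x\}.
$$
Also define the nondecreasing function
$$
\psi(x)=\Big(\frac{\sqrt{(x^2-1)_+}}{\sqrt{1+\rho^2}}-\rho\Big)_+\le x,\qquad x\ge0 .
$$
We may assume $m\ge\kappa_N$, so that $\rho\to0$. All statements below are for large $N$.

*Step 1: decoys are rare among high scores.* Fix an experiment and rescale so that $\mathbb EZ_1^2=1$. By (3.1), there is a constant $C_1$ with $\mathbb E\min(Z_1^2,C_1)\ge3/4$. Hoeffding's inequality for bounded variables shows that
$$
G=\{V_{(1)}^2\ge N/4\}
$$
fails with probability at most $e^{-cN}$, where $c>0$ depends only on $q$ and $C_0$. On $G$,
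$$
\Pr(|Z_1|>\rho V_{(1)}\mid Z_2,\dots,Z_N)\le\beta:=C_0(\rho\sqrt N/2)^{-q},
$$
and $N\beta\to0$ by assumption.

Let $G_x=G\cap\{(1+U_{(1)}^2/V_{(1)}^2)^{1/2}\ge x\}$. A union bound over the position of the outlier gives
$$
\Pr(L=\mathsf D,\ S\ge x)\le Ne^{-cN}+N\beta\Pr(G_x).
$$
Given $G_x$, we have $|Z_1|\le\rho V_{(1)}$ with probability at least $1/2$. In that case $|U|\ge|U_{(1)}|-\rho V_{(1)}$ and $V\le V_{(1)}\sqrt{1+\rho^2}$, so $|U|/V\ge\psi(x)$. Hence $\Pr(G_x)\le2\Pr\{|U|/V\ge\psi(x)\}$.

Since $\log m=o(1/\rho)=o(\sqrt N)$, we have $mNe^{-cN}\to0$. Summing over experiments gives a sequence $\gamma\to0$ such that
$$
\mathbb ED(x)\le\gamma\{1+\Lambda(\psi(x))\}\qquad\text{for all }x\ge0. \tag{S.4}
$$

*Step 2: uniform bounds.* For an integer $l\ge0$, the set $\{x:1+\Lambda(\psi(x))\le2^l\}$ is an upper half-line. The number of decoys with score in it is a sum of independent indicators, with mean at most $\gamma2^l$ by (S.4). By Chebyshev's inequality, it exceeds $(\gamma+\gamma^{1/3})2^l$ with probability at most $\gamma^{1/3}2^{-l}$.

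Next, consider the largest $x\ge0$ with $\Lambda(x)\ge2^l\kappa_N$, if there is one. It is attained because $\Lambda$ is left-continuous. At this point, Chebyshev's inequality gives $A(x)\ge2^{l-1}\kappa_N$ except with probability at most $4/(2^l\kappa_N)$.

Sum both error bounds over $l$ and use monotonicity. With probability tending to one, for all $x\ge0$,
$$
D(x)\le2(\gamma+\gamma^{1/3})\{1+\Lambda(\psi(x))\},\qquad \Lambda(x)\le\kappa_N+4A(x). \tag{S.5}
$$
The rest of the proof is deterministic. Assume (S.5) and $B:=|\mathcal B|\ge\kappa_N$.

*Step 3: comparison of cutoffs.* We have $\mathcal B=\{j:t_j\ge\xi\}$. The maximality in the definition of BH gives
$$
A(x)\le2m\bar\Phi(x)/\alpha',\qquad0\le x\le\xi. \tag{S.6}
$$
Fix $\alpha''\in(\alpha',\alpha_1)$ and put $k=\lceil\alpha''B/\alpha_1\rceil$. Then $2/\alpha_1\le k\le B$, which implies $z_k\le\sqrt{2\log m}$. Consequently
$$
(x_k-z_k)(1+x_k)=O(\rho\sqrt{\log m}+\rho^2\log^2m)\to0 .
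$$
By (S.1),
$$
2m\bar\Phi(x_k)\ge(1-o(1))(\alpha''B-1)\ge\alpha'B,
$$
so $x_k\le\xi$. Also $2m\bar\Phi(x_k)\le2m\bar\Phi(z_k)\le B$.

For all $x\ge0$ we have $x-\psi(x)\le2/(1+x)+\rho^2x/2+\rho$. Thus $\{x_k-\psi(x_k)\}(1+x_k)\le3$, and (S.1) gives $\bar\Phi(\psi(x_k))\le e^3\bar\Phi(x_k)$. By (S.6), $A(\psi(x_k))\le e^3B/\alpha'$. Inserting this into (S.5) yields
$$
D_k=D(x_k)\le2(\gamma+\gamma^{1/3})\big(1+\kappa_N+4e^3B/\alpha'\big)=o(B).
$$

*Step 4: conclusion.* By (2.1), $S_j\ge t_j$ under either label. Every member of $\mathcal B$ therefore has score at least $x_k$, and
$$
R_k\ge B-D_k=(1-o(1))B .
$$
Since $\alpha''<\alpha_1$ and $B\to\infty$, both conditions in (2.2) hold at $k$. Hence $K\ge k$ and $x_K\le x_k\le\xi$. Every target in $\mathcal B$ is rejected, so $|\mathcal B\setminus\mathcal R|\le D_k\le\eta B$. ∎

### S5. Proof of Theorem 5

We use one construction. Choose a unit uniformly at random, independently of the assignment, and change its value $y_u(1)$ so that $\tau$ takes a prescribed value. Given the assignment, that unit is a control with probability $n_0/n\ge1/2$. In that case the observed data do not change.

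(a) Prescribe $\tau=0$. Validity under the modified tables gives $u\ge(n_0/n)\Pr(p\le u)$ for the original table. Thus $2p$ is superuniform under every table. The statement about BH follows from the inequality of Simes (1986): for independent superuniform $p$-values, BH at level $a$ rejects something with probability at most $a$.

Prescribing $\tau=\theta$ shows in the same way that a valid interval excludes any given $\theta$ with probability at most $2u$. Let $\theta\to\infty$ and apply Fatou's lemma.

(b) Let $J$ be a set of at most $g$ experiments. Make them all null by independent modifications. Given the assignments, the data are unchanged with probability
$$
(n_0/n)^{|J|}\ge(1+n_1/n_0)^{-g}\ge1/e .
$$
Validity under the modified tables implies that, under the original tables, the rejection set $\mathcal R$ satisfies
$$
\mathbb E\,\frac{|\mathcal R\cap J|}{|\mathcal R|\vee1}\le e\alpha .
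$$
Cover the non-null experiments by $\lceil s/g\rceil$ such sets. The null experiments contribute at most $\alpha$. Adding these bounds gives the result, since $|\mathcal R|/(|\mathcal R|\vee1)=\mathbf 1(\mathcal R\ne\varnothing)$.

(c) Make all experiments null by modifying the same random unit. Given the assignment, all the data are unchanged with probability at least $1/2$. Under the modified tables the FDR equals the probability of any rejection. Hence $\alpha\ge\Pr(\mathcal R\ne\varnothing)/2$ under the original tables.

(d) An experiment that exposes the value $1-2N$ is certainly null. Given all the data, any other experiment is null with probability $(\lambda/2)/(1-\lambda/2)=f$. The conditional expectation of the false discovery proportion is therefore at least $f\,\mathbf 1(\mathcal R\ne\varnothing)$. Its mean is at most $\alpha$ by validity. ∎
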